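\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Tight Airtime Law for Channel-Adaptive Linear\\ Over-the-Air Aggregation under Outages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over-the-air federated learning (OTA-FL) promises to add the updates of $N$ clients in an airtime that does not grow with $N$. Fading thresholds and stragglers silence some clients in each transmission, and channel-adaptive schemes respond by choosing when and what to aggregate. We determine, up to constants, the best that a linear scheme of this kind can do. In our model the updates are independent and Gaussian, and each frame has $w$ sub-bands that suffer independent outages of fixed probability. We prove that
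\[
\Theta\big(1+w^{-1}\log(N/D)\big)
\]
channel uses per coordinate are necessary and sufficient to estimate the sum with mean squared error $D$ per coordinate. This holds for $D$ between a constant multiple of the noise floor and $N/64$, for updates at least one frame long, for SNR at most polynomial in $N$, and when dimension times horizon is at most $\exp(N^{1-\gamma})$ for a fixed $\gamma>0$. The lower bound allows perfect knowledge of all current channels, noiseless feedback, any linear coding across coordinates and time, and free waiting for favorable frames. The matching scheme needs only local channel knowledge. Thus, in this regime, reaching constant error on a single band takes $\Theta(\log N)$ channel uses per coordinate however aggregation is triggered, and order $\log N$ sub-bands are necessary and sufficient to remove this factor. For nonlinear codes and $D\le N^{1-\gamma}$, we prove the lower bound with $w$ replaced by $w+\log T$, where $T$ is the number of frames.
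\end{abstract}

\section{Introduction}
\label{sec:intro}

Future wireless networks are expected to train models on data that stays on edge devices. Federated learning (FL) does this by repeatedly averaging client updates at a server \cite{mcmahan}, so its cost depends on how quickly the uplink can deliver a sum. Over-the-air FL (OTA-FL) lets the multiple access channel (MAC) form that sum \cite{nazer,cotaf}. On an ideal MAC, one channel use per coordinate serves any number of clients. On a real one, some clients are in a deep fade, blocked, or busy, and the server receives only a partial sum.

Fatima et al.\ \cite{charge} propose CHARGE-FL, in which aggregation can be triggered by channel conditions, client readiness, or application events, and clients below a fading threshold stay silent. They analyze one such method. Their proposal raises a more basic question. \emph{If the server sees every channel and may adapt both the timing and the content of each transmission, can it obtain an accurate sum in an airtime independent of $N$?}

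Earlier work suggests that it might. Power control \cite{cao}, retransmission \cite{hellstrom}, and the choice of a good slot or subcarrier \cite{tang,qin} all reduce the aggregation error, and recent convergence analyses allow time-varying participation \cite{xiang}. These results concern particular families of schemes. On the information-theoretic side, Jeon, Wang and Gastpar \cite{jwg} approximate the computation capacity of the fading MAC. Opportunistic scheduling achieves computation rates that do not vanish as $N$ grows \cite{jeonjung,wu}, but these rates are ergodic: the number of fading blocks tends to infinity with $N$ fixed. Khisti, Hern and Narayanan \cite{khisti} bound the modulo-sum capacity of a two-user erasure MAC, with and without delayed state feedback. For message transmission with independent states known to the receiver, causal and non-causal state knowledge give the same capacity region \cite{jafar}. None of these results determines how the airtime of a sum scales with $N$ at a finite horizon. We show that causality then has a substantial cost.

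\noindent\textbf{Contributions:} We prove matching upper and lower bounds on the airtime of channel-adaptive linear aggregation under the outage model and parameter range AS1--AS3 below (Theorem~\ref{thm:main}). There, global channel knowledge, feedback, and adaptive triggering together gain only a constant factor over a simple local rule. The main step is a non-asymptotic converse (Theorem~\ref{thm:converse}), which remains effective when the model dimension far exceeds the number of clients. It also gives the exact leading constant for open-loop schemes on a single band at low per-client SNR (Corollary~\ref{cor:sharp}). A second converse covers all codes, at the price of a dependence on the logarithm of the horizon (Theorem~\ref{thm:nonlinear}).

\section{System Model}
\label{sec:model}

There are $N\ge2$ clients and one server. Client $k$ holds an update $\bu_k\in\R^d$, and the server wants $\bv=\sum_{k=1}^N\bu_k$. We write $\bu=(\bu_1,\dots,\bu_N)$. Logarithms are natural, and $\preceq$ is the positive semidefinite order.

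\noindent\textbf{Fading Channels:} Time consists of frames $t=1,\dots,T$. A frame has $w$ sub-bands, each with $\ell$ real channel uses. If the server triggers an aggregation in frame $t$, it receives
\begin{equation}
\by_t=\sum_{k=1}^N A_{k,t}\bx_{k,t}+\bz_t,\qquad \bz_t\sim\mathcal N(0,I_{w\ell}).
\label{eq:channel}
\end{equation}
The diagonal mask $A_{k,t}$ is $0$ on the sub-bands where client $k$ is in outage and $1$ elsewhere. An outage has probability $\varepsilon\in(0,1)$, and we set $p=1-\varepsilon$. Threshold-based channel inversion \cite{cotaf,charge} produces this channel, with $\varepsilon$ the probability of falling below the threshold. Let $\cB_t$ be the set of clients in outage on all $w$ sub-bands of frame $t$. In a frame that is not triggered, all inputs and $\by_t$ are set to zero.

\noindent\textbf{Adaptive Schemes:} At the start of frame $t$, all parties know the public history $\cH_t$. It contains a shared random seed, the masks of all clients in frames $1,\dots,t$, and the outputs $\by_1,\dots,\by_{t-1}$. The trigger is any function of $\cH_t$, and $\bx_{k,t}$ is any function of $(\bu_k,\cH_t)$. At most $R\le T$ frames may be triggered. We define
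\[
n=Rw\ell,\qquad \rho=n/d,
\]
and call $\rho$ the \emph{airtime}. Frames spent waiting are free. Each client obeys the power constraint $\Ex\sum_t\|\bx_{k,t}\|^2\le nP$, so $P$ is the per-client SNR. The server computes $\hat\bv$ from the final history $\cH=(\cH_T,\by_T)$. The scheme \emph{achieves distortion} $D>0$ if
\[
\Ex\|\hat\bv-\bv\|^2\le dD.
\]
A scheme is \emph{linear} if
\begin{equation}
\bx_{k,t}=E_{k,t}\bu_k+\mathbf b_{k,t},
\label{eq:linear}
\end{equation}
where $E_{k,t}$ and $\mathbf b_{k,t}$ are arbitrary, possibly nonlinear, functions of $\cH_t$. The decoder is unrestricted. A linear scheme is \emph{open-loop} if $\mathbf b_{k,t}=0$ and neither the trigger nor $E_{k,t}$ depends on past outputs.

\subsection{First-Opportunity Precoding}
\label{ssec:precoding}

Our scheme fixes a combining matrix $M\in\R^{h\times w}$ at the server. To contribute a vector $\mathbf a\in\R^h$, a client solves $M\bx=\mathbf a$ using only its own available sub-bands. The contributions then add correctly even though different clients use different sub-bands. For a single user, this is the idea behind coding for defective memories \cite{kuznetsov} and its analog form \cite{haikin}. Waiting for a usable slot is as in \cite{tang}. We use two variants.

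\noindent\textbf{Scheme I (few sub-bands, $pw<8$):} Let $h=1$ and $M=(1,\dots,1)$. A client is \emph{ready} if it has an available sub-band, and it places $\mathbf a$ on one such sub-band. Set $\eta=\varepsilon^w$.

\noindent\textbf{Scheme II (many sub-bands, $pw\ge8$):} Let $h=\lfloor pw/8\rfloor$, and draw $M$ from the seed with independent $\mathcal N(0,1)$ entries. A client is \emph{ready} if its set $O$ of available sub-bands has $|O|\ge pw/2$. It places $M_O^\top(M_OM_O^\top)^{-1}\mathbf a$ on $O$, where $M_O$ consists of the columns of $M$ indexed by $O$. Set $\eta=e^{-pw/8}$.

\begin{algorithm}[t]
\KwIn{Number of passes $J$; $h$, $M$, $\eta$ from Scheme I or II.}
Split each update into segments of $\ell$ vectors in $\R^h$, padding with zeros. Set $\hat\bv=0$.\\
\For{$j=1,\dots,J$}{
Set the gain $g_j=wP\eta^{-(j-1)}$.\\
\For{each segment, in a new frame}{
Each ready client that has not yet sent this segment precodes its $\ell$ vectors and transmits them, scaled by $\sqrt{g_j}$.\\
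The server applies $M/\sqrt{g_j}$ to each of the $\ell$ received vectors in $\R^w$ and adds the results to this segment of $\hat\bv$.
}}
\KwOut{$\hat\bv$}
\caption{First-opportunity aggregation}
\label{alg:first}
\end{algorithm}

Algorithm~\ref{alg:first} is open-loop and triggers in consecutive frames. Each client needs only its own masks, and the server needs none.

\section{Airtime Analysis and Discussions}
\label{sec:analysis}

We assume AS1 and AS2 throughout, and AS3 where stated. All proofs are in the Appendix.

\noindent[\textbf{AS1}] The updates $\bu_k$ are independent $\mathcal N(0,I_d)$ vectors. The noise is independent across frames. The updates, noise, masks, and seed are mutually independent.

\noindent[\textbf{AS2}] Outages are independent across clients, sub-bands, and frames.

\noindent[\textbf{AS3}] For fixed $b>0$ and $\gamma\in(0,1)$, we have $P\le N^b$, $d\ge w\ell$, and $\log(Td)\le N^{1-\gamma}$.

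For reference, silence gives distortion $N$. Without outages, uncoded transmission gives distortion $1/P$ at $\rho=1$. We call $1/P$ the noise floor.

\begin{lemma}[Precoding error]
\label{lem:precoding}
If $d\ge w\ell$, Algorithm~\ref{alg:first} meets the power constraint, has airtime $\rho\le32J/p$, and achieves distortion
\[
N\eta^J+\frac1{(1-\eta)P}\ \le\ Ne^{-pwJ/8}+\frac9{pP}.
\]
If $w=1$ and $\ell$ divides $d$, then $\eta=\varepsilon$ and $\rho=J$.
\end{lemma}

The main result says that no adaptive linear scheme improves on this airtime by more than a constant factor.

\begin{theorem}[Airtime law]
\label{thm:main}
Suppose AS1--AS3 hold and $18/(pP)\le D\le N/64$. There are constants $c,C>0$, depending only on $\varepsilon,b,\gamma$, such that every linear scheme achieving distortion $D$ has
\[
\rho\ \ge\ c\Big(1+\frac{\log(N/D)}{w}\Big).
\]
Algorithm~\ref{alg:first}, run for a suitable number of passes, achieves distortion $D$ with
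\[
\rho\ \le\ C\Big(1+\frac{\log(N/D)}{w}\Big).
\]
\end{theorem}

The lower bound comes from the following inequality, which holds at every SNR.

\begin{theorem}[Converse for linear schemes]
\label{thm:converse}
Suppose AS1--AS2 hold. Fix $\delta\in(0,1/2]$ and define
\[
\kappa=\log\frac1{(1-\delta)\varepsilon^w},\qquad
\Lambda=\log\frac{\delta^2\varepsilon^wN}{4\log\big(T(d+n)/\delta\big)},\qquad
C_0=\log(1+N^2P).
\]
If $\Lambda>0$, every linear scheme achieving distortion $D$ satisfies
\begin{equation}
(1-\delta)\log\frac N{2D}\ \le\ \log4+\rho\Big(\kappa+(1+\kappa)\frac{C_0}{\Lambda}\Big).
\label{eq:converse}
\end{equation}
For open-loop schemes, $C_0$ may be replaced by $\log(1+NP)$.
\end{theorem}

The usual capacity argument gives only $\log(N/D)\le\rho C_0$. At fixed SNR this permits constant error at constant airtime. Under AS3, Theorem~\ref{thm:converse} replaces the coefficient $C_0$, of order $\log N$, by one of order $w$.

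The proof starts from the joint covariance of the target and the past outputs. Suppose no single client dominates any direction of this covariance. Then the next blocked set $\cB_t$ carries about an $\varepsilon^w$ share of the variance in every direction at once. This limits what the other clients can reveal about the target, even though their precoders are chosen after $\cB_t$ is known. The difficulty is that a scheme can make individual clients dominant, and when $d\gg N$ it can do so for all of them. We therefore shrink the clients' covariances until no client holds more than a $1/s$ share of any direction. Shrinking has a cost of its own, but the costs telescope when we average over $\log s$.

For arbitrary encoders we prove a weaker bound by a different argument.

\begin{theorem}[Converse for all codes]
\label{thm:nonlinear}
Suppose AS1--AS2 hold and $1\le D\le N/2$. Every scheme achieving distortion $D$ satisfies
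\begin{equation}
\Big(\log\frac N{2D}\Big)^2\ \le\ 4\log\Big(\frac{2T}{\varepsilon^w}\Big)\Big(\rho\log(1+N^2P)+1\Big).
\label{eq:nonlinear}
\end{equation}
In particular, fix $\varepsilon$, $b>0$ and $\gamma\in(0,1)$. If $P\le N^b$ and $N$ is large enough, achieving distortion $N^{1-\gamma}$ requires
$\rho\ge c\,\big(1+\log N/(w+\log T)\big)$, where $c>0$ depends only on $\varepsilon,b,\gamma$.
\end{theorem}

Thus the law in Theorem~\ref{thm:main} holds for all codes when $N$ is large, $D\le N^{1-\gamma}$, and $\log T=O(w)$.

\begin{remark}
The proof of Theorem~\ref{thm:converse} uses AS2 only through one property: given the past, clients enter $\cB_t$ independently, each with probability at least $\varepsilon^w$. It therefore also covers unequal and Markov outage processes with this property. It does require true outages, and does not apply to a fading model in which every fade may be inverted.
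\end{remark}

\section{Consequences and Discussion}
\label{sec:consequences}

\subsection{Varying the number of sub-bands}

Fix $P$ and a target $D\ge18/(pP)$, and let $N$ grow under AS3. The optimal linear airtime is $\Theta(1+\log N/w)$. It is bounded exactly when $w=\Omega(\log N)$. Independent fading states revealed one at a time therefore cannot replace the same states revealed in batches. A system that predicts the channel for a batch of $w$ slots is covered by treating the batch as one frame.

\subsection{Varying the waiting time}

Fix $w$ and $\rho$, and suppose $P\le N^b$ and $D\le N^{1-\gamma}$. Taking $\delta=1/2$ in \eqref{eq:converse} forces $\Lambda\le O(1)$ as $N\to\infty$, which means $Td\ge e^{\Omega(N)}$. Constant linear airtime thus requires an exponential horizon or dimension. Some restriction of this kind is unavoidable in a converse. A frame has no outage with probability $p^{Nw}$, so a server with an exponentially long horizon can wait for such frames.

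\subsection{Varying SNR}

When the total SNR $NP$ is subpolynomial, the leading constant can be identified.

\begin{corollary}
\label{cor:sharp}
Suppose AS1--AS3 hold, $w=1$, $\ell$ divides $d$, and $\varepsilon$ is fixed. Let $N\to\infty$ with $\log(1+NP)=o(\log N)$, $D\ge2/(pP)$, and $N/D\to\infty$. Then airtime
\[
(1+o(1))\,\frac{\log(N/D)}{\log(1/\varepsilon)}
\]
is necessary for every open-loop linear scheme to achieve distortion $D$, and is sufficient for Algorithm~\ref{alg:first}.
\end{corollary}

\subsection{Training on quadratic losses}

Let $f_k(\bm\theta)=\frac12\|\bm\theta-\bu_k\|^2$ and $f=\frac1N\sum_kf_k$. Then $f(\bm\theta)-f^*=\frac12\|\bm\theta-\bv/N\|^2$. With exact gradients, local steps, momentum, control variates, and linear error feedback all produce signals of the form \eqref{eq:linear}, provided that step sizes, step counts, and precoding factors depend only on public information. Under this condition CHARGE-FL is included. The whole training run is then one linear scheme. By \eqref{eq:explaw} below, under AS1--AS3 its output satisfies
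\[
\Ex[f(\hat{\bm\theta})-f^*]\ \ge\ \tfrac1{32}\,e^{-C'\rho w}\;\Ex[f(0)-f^*],
\]
where $\rho$ is the airtime of the entire run and $C'$ depends only on $\varepsilon,b,\gamma$. Without outages, a single round already reduces the expected gap by a factor of $NP$. This bound concerns total airtime. It does not say that each round of a long run must pay a factor $\log N$.

\section{Conclusions}

Under independent outages and in the range of Theorem~\ref{thm:main}, the airtime of linear over-the-air aggregation is governed by the number of independent channel states that a client can see at once. Adaptive triggers, feedback, and global channel knowledge change it only by a constant factor. Two questions remain open here: whether $\log T$ can be removed from the bound for nonlinear codes, and whether the constant in Corollary~\ref{cor:sharp} persists at fixed per-client SNR.

\section{Appendix}

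\subsection{Proof of Lemma~\ref{lem:precoding}}

In each frame, a client fails to be ready with probability at most $\eta$. This is immediate in Scheme I. In Scheme II it is the Chernoff bound $\Pr\{\mathrm{Bin}(w,p)<pw/2\}\le e^{-pw/8}$. In both schemes, $\eta\le e^{-pw/8}$ and $pw/16\le h\le w$. Since $d\ge h\ell$, one pass uses
\[
w\ell\lceil d/(h\ell)\rceil\le 2dw/h\le32d/p
\]
channel uses. It uses exactly $d$ if $w=1$ and $\ell$ divides $d$.

Before scaling, a precoded vector has expected energy at most $1$. This is clear in Scheme I. In Scheme II we have $|O|\ge4h$, and $M$, $O$, $\mathbf a$ are independent. The inverse Wishart mean is $\Ex(M_OM_O^\top)^{-1}=I_h/(|O|-h-1)$ for fixed $O$ with $|O|\ge h+2$ \cite{muirhead}. The expected energy is therefore at most $h/(|O|-h-1)\le1$.

A client still holds a given segment at the start of pass $j$ with probability at most $\eta^{j-1}$. Its expected energy in a frame of that pass is at most $\ell g_j\eta^{j-1}=w\ell P$, so the power constraint holds.

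Every transmitted segment enters $\hat\bv$ exactly once, with coefficient one. The error consists of the segments never sent and of the combined noise. These terms are centered and uncorrelated. Per coordinate, the former contribute at most $N\eta^J$, and the latter contributes
\[
\sum_{j=1}^J \frac w{g_j}\le\frac1{(1-\eta)P}.
\]
Finally, $1/(1-e^{-p/8})\le1+8/p\le9/p$. \qed

\subsection{Preliminaries for the converses}

For a linear scheme, number the triggered frames $t_1<\dots<t_{\bar r}$, where $\bar r\le R$, and put
\[
W_{k,r}=A_{k,t_r}E_{k,t_r}.
\]
Note that $W_{k,r}=0$ for $k\in\cB_{t_r}$. Let $W$ be the block matrix with $W_{k,r}$ in block row $r$ and block column $k$. Let $U=[I_d\ \cdots\ I_d]$, so that $\bv=U\bu$.

\begin{lemma}
\label{lem:info}
Every scheme achieving distortion $D$ satisfies $I(\bu;\cH)\le nC_0/2$ and $\log(N/D)\le\rho C_0$. If the scheme is linear, the matrix
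\[
K=NI_d-UW^\top(I+WW^\top)^{-1}WU^\top
\]
is the covariance of $\bv$ given $\cH$, and
\begin{equation}
\Ex\log\det(I+WW^\top)\le nC_0,\qquad
\Ex\log\det(I+K/D)\le d\log2,\qquad
D\ge N(1-\rho).
\label{eq:prelim}
\end{equation}
For open-loop schemes these statements hold with $C_0=\log(1+NP)$.
\end{lemma}

\begin{proof}
New masks carry no information about $\bu$, so $I(\bu;\cH)=\sum_tI(\bu;\by_t\mid\cH_t)$. Let $e_t=\Ex[\|\sum_kA_{k,t}\bx_{k,t}\|^2\mid\cH_t]$. The Gaussian maximum-entropy bound and concavity give
\[
I(\bu;\cH)\le\Ex\sum_{t\text{ triggered}}\frac{w\ell}2\log\Big(1+\frac{e_t}{w\ell}\Big)
\le\frac n2\log\Big(1+\frac{\Ex\sum_te_t}{n}\Big).
\]
By Cauchy--Schwarz and the power constraint, $\Ex\sum_te_t\le nN^2P$. The Gaussian rate-distortion bound $I(\bv;\hat\bv)\ge\frac d2\log(N/D)$ gives the second claim.

In a linear scheme, the triggers, matrices, and offsets are determined by $\cH$. By Bayes' rule, $\bu$ given $\cH$ is therefore Gaussian with covariance $(I+W^\top W)^{-1}$. This gives the formula for $K$, and it gives $I(\bu;\cH)=\frac12\Ex\log\det(I+WW^\top)$. Since $\Ex\tr K\le dD$, concavity gives the second inequality in \eqref{eq:prelim}. The third holds because $K\succeq0$ and $NI_d-K$ has rank at most $n$.

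For an open-loop scheme, $W$ is independent of $\bu$, so $\Ex\|W\|_F^2\le nNP$. Concavity then gives $\Ex\log\det(I+WW^\top)\le n\log(1+NP)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

We may assume $D<N/2$. If $\Lambda<1+\kappa$, then \eqref{eq:converse} follows from $\log(N/D)\le\rho C_0$. So we also assume $\Lambda\ge1+\kappa$. Put
\[
\alpha=(1-\delta)\varepsilon^w=e^{-\kappa},\qquad
s_0=\frac{2\log(T(d+n)/\delta)}{\delta^2\varepsilon^w},\qquad s_1=\frac N2,
\]
so that $\Lambda=\log(s_1/s_0)$. Steps 1 and 2 are deterministic statements about one realization of the matrices $W_{k,r}$.

\medskip\noindent\textbf{Step 1: Shrinking the covariances.}
For $0\le r\le\bar r$, let $H_{k,r}$ be the vertical stack of $D^{-1/2}I_d,W_{k,1},\dots,W_{k,r}$. We call its first $d$ rows the target rows and the others the channel rows. For a tuple $Q=(Q_1,\dots,Q_N)$ of positive semidefinite $d\times d$ matrices and for $s>0$, define
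\[
G_r(Q)=I+\sum_kH_{k,r}Q_kH_{k,r}^\top,\qquad
\cT_{r,s}(Q)_k=\big(I+sH_{k,r}^\top G_r(Q)^{-1}H_{k,r}\big)^{-1}.
\]
Tuples are ordered componentwise. Let
\begin{equation}
\psi(Q)=\sum_k(\tr Q_k-\log\det Q_k-d)\ge0,\qquad
F_r(s)=\min_{Q\succ0}\Big\{\log\det G_r(Q)+\frac{\psi(Q)}s\Big\}.
\label{eq:F}
\end{equation}
Reweighting to remove dominant rows before sampling is an idea from randomized linear algebra \cite{cohen}. The map $\cT_{r,s}$ resembles the iteration for a robust scatter estimator \cite{tyler}, and the comparison argument below follows that for standard interference functions \cite{yates}.

\begin{lemma}
\label{lem:fixed}
The minimum in \eqref{eq:F} is attained at a unique tuple $Q^r(s)$, which is a fixed point of $\cT_{r,s}$. Moreover:
\begin{enumerate}
\item[(a)] If $0\preceq Q'\preceq\cT_{r,s}(Q')$, then $Q'\preceq Q^r(s)$.
\item[(b)] $Q^r_k(s)\preceq I$, and $Q^r(s)$ is nonincreasing in both $r$ and $s$.
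\item[(c)] $H_{k,r}Q^r_k(s)H_{k,r}^\top\preceq G_r(Q^r(s))/s$ for every $k$.
\item[(d)] $F_0(s)\ge d\log(N/(2D))$ for $s\le N/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\log\det G_r(Q)\ge0$, and $\psi(Q)\to\infty$ if an eigenvalue of some $Q_k$ tends to $0$ or $\infty$. Hence a minimizer $Q\succ0$ exists. Its stationarity condition is
\[
H_{k,r}^\top G_r(Q)^{-1}H_{k,r}+(I-Q_k^{-1})/s=0,
\]
which says $Q=\cT_{r,s}(Q)$.

Matrix inversion reverses order, so $\cT_{r,s}$ preserves order. For $\lambda>1$ we have $G_r(\lambda Q)\preceq\lambda G_r(Q)$, and hence
\[
\cT_{r,s}(\lambda Q)_k\preceq\lambda\big(\lambda I+sH_{k,r}^\top G_r(Q)^{-1}H_{k,r}\big)^{-1}\prec\lambda Q_k.
\]
Let $Q'$ be as in (a), and let $\lambda\ge1$ be minimal with $Q'\preceq\lambda Q$. If $\lambda>1$, then $Q'\preceq\cT_{r,s}(Q')\preceq\cT_{r,s}(\lambda Q)\prec\lambda Q$, which contradicts minimality. This proves (a). Applying it to two minimizers gives uniqueness.

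For (b), the bound $Q_k\preceq I$ follows from the fixed-point equation. A positive definite matrix $G$ with leading block $G'$ satisfies $G^{-1}\succeq\diag((G')^{-1},0)$. Thus $\cT_{r,s}(Q)\preceq\cT_{r-1,s}(Q)$ for all $Q$. Also, $\cT_{r,s}(Q)$ is nonincreasing in $s$. Both monotonicity claims now follow from (a).

For (c), put $X=G_r(Q^r(s))^{-1/2}H_{k,r}$ and use $X(I+sX^\top X)^{-1}X^\top\preceq I/s$.

For (d), take $Q'_k=I/2$. Then $\cT_{0,s}(Q')_k=\big(1+\frac{s}{D+N/2}\big)^{-1}I\succeq I/2$. By (a), $Q^0_k(s)\succeq I/2$, and so $F_0(s)\ge d\log(1+N/(2D))$.
\end{proof}

\noindent\textbf{Step 2: One triggered frame.}
Consider a frame $t$ preceded by exactly $r-1$ triggered frames. Write
\[
Q=Q^{r-1}(s),\qquad H_k=H_{k,r-1},\qquad G=G_{r-1}(Q),\qquad
G_{\cB}=I+\sum_{k\in\cB_t}H_kQ_kH_k^\top .
\]
Call the frame \emph{$s$-typical} if $G_{\cB}\succeq\alpha G$. For $1\le r\le\bar r$, define
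\[
V_r(s)=I+\sum_kW_{k,r}Q_k^r(s)W_{k,r}^\top .
\]

\begin{lemma}
\label{lem:step}
If frame $t_r$ is $s$-typical, then, whatever precoders are used in it,
\[
F_r(\alpha s)\ \ge\ F_{r-1}(\alpha s)+\log\det V_r(s)-w\ell\kappa .
\]
\end{lemma}

\begin{proof}
Write $\cB=\cB_{t_r}$ and $\hat Q=Q^r(\alpha s)$. We first bound $\hat Q$ from below. Let $Q'_k=Q_k$ for $k\in\cB$ and $Q'_k=0$ otherwise. Since $W_{k,r}=0$ on $\cB$, we have $G_r(Q')=\diag(G_{\cB},I)$. For $k\in\cB$, typicality gives
\[
\cT_{r,\alpha s}(Q')_k=(I+\alpha sH_k^\top G_{\cB}^{-1}H_k)^{-1}
\succeq(I+sH_k^\top G^{-1}H_k)^{-1}=Q'_k.
\]
For $k\notin\cB$, the inequality $\cT_{r,\alpha s}(Q')_k\succeq Q'_k$ is trivial. By Lemma~\ref{lem:fixed}(a), $\hat Q_k\succeq Q_k$ for $k\in\cB$. By Lemma~\ref{lem:fixed}(b), $\hat Q_k\succeq Q^r_k(s)$ for every $k$. Therefore
\[
G_r(\hat Q)\succeq\diag(G_{\cB},0)+\Omega,\qquad
\Omega=\diag(0,I_{w\ell})+\sum_{k\notin\cB}H_{k,r}Q^r_k(s)H_{k,r}^\top .
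\]
The last diagonal block of $\Omega$ is $V_r(s)$. Since $Q^r(s)\preceq Q$, its leading block satisfies
\[
\Omega_{11}\preceq G-G_{\cB}\preceq\frac{1-\alpha}{\alpha}G_{\cB}.
\]
Hence, for every vector $(\xi,\zeta)$ partitioned in the same way,
\begin{align*}
(\xi,\zeta)^\top G_r(\hat Q)(\xi,\zeta)
&\ge\frac{\alpha}{1-\alpha}\|\Omega^{1/2}(\xi,0)\|^2+\|\Omega^{1/2}(\xi,\zeta)\|^2\\
&\ge\alpha\|\Omega^{1/2}(0,\zeta)\|^2=\alpha\,\zeta^\top V_r(s)\zeta .
\end{align*}
The second line uses $\|x-y\|^2\le\|x\|^2/\alpha+\|y\|^2/(1-\alpha)$. Minimizing over $\xi$ shows that the Schur complement of the leading block $G_{r-1}(\hat Q)$ in $G_r(\hat Q)$ is at least $\alpha V_r(s)$. Thus
\[
F_r(\alpha s)\ge\log\det G_{r-1}(\hat Q)+\frac{\psi(\hat Q)}{\alpha s}+\log\det(\alpha V_r(s)).
\]
The first two terms on the right sum to at least $F_{r-1}(\alpha s)$.
\end{proof}

\noindent\textbf{Step 3: All frames are typical.}
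This is the step that uses causality. We need the matrix Chernoff inequality \cite[Theorem~1.1]{tropp} in the following form. If $X_i$ are finitely many independent positive semidefinite $m\times m$ matrices with $X_i\preceq I/s$ and $\sum_i\Ex X_i\succeq\mu I$, then
\[
\Pr\Big\{\lambda_{\min}\Big(\sum_iX_i\Big)\le(1-\delta)\mu\Big\}\le m\,e^{-\delta^2\mu s/2}.
\]

Fix $s\ge s_0$ and a frame $t$, triggered or not. Condition on everything that happened before its masks were revealed. This fixes $Q$, $H_k$, and $G$, while clients still enter $\cB_t$ independently with probability $\varepsilon^w$. The matrix $G^{-1/2}G_{\cB}G^{-1/2}$ is the sum of the independent matrices
\[
\mathbf 1\{k\in\cB_t\}\,G^{-1/2}H_kQ_kH_k^\top G^{-1/2}
\]
and of $\lceil s\rceil$ copies of $G^{-1}/\lceil s\rceil$. Each summand is at most $I/s$, by Lemma~\ref{lem:fixed}(c) and $G\succeq I$. The mean of the sum is $G^{-1}+\varepsilon^w(I-G^{-1})\succeq\varepsilon^wI$. So the frame fails to be $s$-typical with probability at most
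\[
(d+n)e^{-\delta^2\varepsilon^ws/2}\le\delta/T.
\]
With probability at least $1-\delta$, all $T$ frames are $s$-typical, including those that the server selects.

\medskip\noindent\textbf{Step 4: Summing over frames.}
Write
\[
F=F_{\bar r},\qquad \Psi(s)=\psi(Q^{\bar r}(s))/s,\qquad L=\log\det(I+K/D).
\]
Consider $G_{\bar r}(Q^{\bar r}(s))$. Its principal submatrix on the channel rows has $r$th diagonal block at most $V_r(s)$, because $Q^{\bar r}(s)\preceq Q^r(s)$. By Fischer's inequality, the determinant of this submatrix is at most $\prod_r\det V_r(s)$. Schur complements preserve order and $Q_k^{\bar r}(s)\preceq I$. The Schur complement of this submatrix is therefore at most its value at $Q=(I,\dots,I)$, which is $I+K/D$. It follows that
\begin{equation}
F(s)\le\sum_r\log\det V_r(s)+L+\Psi(s).
\label{eq:upperF}
\end{equation}

Let $s\in[s_0,s_1]$. On the event that all frames are $s$-typical, Lemmas~\ref{lem:step} and~\ref{lem:fixed}(d) give
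\[
F(\alpha s)\ge d\log\frac N{2D}+\sum_r\log\det V_r(s)-n\kappa .
\]
Together with \eqref{eq:upperF}, this shows that on the same event
\[
d\log\frac N{2D}\le L+n\kappa+\big[F(\alpha s)-F(s)\big]+\Psi(s).
\]
Each term on the right is nonnegative for every realization, since $F$ is nonincreasing. Taking expectations and using Step 3 and \eqref{eq:prelim}, we obtain
\begin{equation}
(1-\delta)d\log\frac N{2D}\le d\log2+n\kappa+\Ex\big[F(\alpha s)-F(s)+\Psi(s)\big].
\label{eq:onescale}
\end{equation}

\noindent\textbf{Step 5: Averaging over scales.}
Taking $Q=(I,\dots,I)$ in \eqref{eq:F} gives
\[
0\le F(s)\le F_{\max}:=\log\det(I+WW^\top)+L,
\]
and $\Ex F_{\max}\le nC_0+d\log2$ by \eqref{eq:prelim}. A change of variables yields
\[
\int_{s_0}^{s_1}\big[F(\alpha s)-F(s)\big]\frac{ds}s
=\int_{\alpha s_0}^{s_0}F(s)\frac{ds}s-\int_{\alpha s_1}^{s_1}F(s)\frac{ds}s\le\kappa F_{\max}.
\]
As a function of $1/s$, $F$ is a minimum of affine functions. It is therefore concave, with supergradient $\psi(Q^{\bar r}(s))=s\Psi(s)$. Hence
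\[
\int_{s_0}^{s_1}\Psi(s)\frac{ds}s=F(s_0)-F(s_1)\le F_{\max}.
\]
Average \eqref{eq:onescale} against the probability measure $ds/(s\Lambda)$ on $[s_0,s_1]$. By Tonelli's theorem,
\[
(1-\delta)d\log\frac N{2D}\le d\log2+n\kappa+\frac{1+\kappa}{\Lambda}\,(nC_0+d\log2).
\]
Dividing by $d$ and using $\Lambda\ge1+\kappa$ gives \eqref{eq:converse}. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:sharp}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, apply Lemma~\ref{lem:precoding} with $J=\lceil8\log(2N/D)/(pw)\rceil$. Each of the two error terms is then at most $D/2$.

For the lower bound, take $\delta=1/2$, so that $\kappa=\log2+w\log(1/\varepsilon)$. Under AS3 we have $n\le Td$, and thus
\[
\log(2T(d+n))\le\log(4T^2d)\le4N^{1-\gamma}.
\]
It follows that $\Lambda\ge\gamma\log N-\kappa-\log32$. Also, $C_0\le(3+b)\log N$.

If $\kappa+\log32\le\frac\gamma2\log N$, then $\Lambda>0$ and $C_0/\Lambda\le2(3+b)/\gamma$, and we apply Theorem~\ref{thm:converse}. Otherwise $C_0\le2(3+b)(\kappa+\log32)/\gamma$, and we apply $\log(N/D)\le\rho C_0$. In both cases, for every distortion $D$ that the scheme achieves,
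\begin{equation}
D\ge\frac N{32}\,e^{-C'\rho w},
\label{eq:explaw}
\end{equation}
where $C'$ depends only on $\varepsilon,b,\gamma$.

For $D\le N/64$ we have $\log(N/(32D))\ge\frac16\log(N/D)$, so $\rho\ge\log(N/D)/(6C'w)$. The last inequality in \eqref{eq:prelim} gives $\rho\ge63/64$. Averaging these two bounds completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
By Lemma~\ref{lem:precoding}, $\rho=J=\lceil\log(2N/D)/\log(1/\varepsilon)\rceil$ suffices. For fixed $\delta$, AS3 gives $\Lambda\ge\gamma\log N-O(1)$, so $\log(1+NP)/\Lambda\to0$. The open-loop form of Theorem~\ref{thm:converse} then gives
\[
\liminf\frac{\rho}{\log(N/D)}\ge\frac{1-\delta}{\log\frac1{(1-\delta)\varepsilon}}.
\]
Now let $\delta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonlinear}}

We compare receivers that are given nested sets of updates. Nested side information is a familiar device in converses for delayed channel knowledge \cite{mat}. Here the current masks are known, and we use random sets to control the resulting dependence.

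Let $\bv'=\bv/\sqrt D+\bz_0$, where $\bz_0\sim\mathcal N(0,I_d)$ is independent of everything else. Write $\by^t=(\by_1,\dots,\by_t)$ and $\bu_S=(\bu_k)_{k\in S}$. Put $\theta=\varepsilon^w/(2T)$. Independently of everything else, draw nested sets $[N]=S_0\supseteq S_1\supseteq\cdots$ such that each client lies in $S_j$ with probability $\theta^j$, independently across clients.

In this proof, information quantities are computed for fixed values of the seed, all masks, and these sets, and $\Ex$ then averages over those values.

\medskip\noindent\textbf{Step 1: Information about the target.}
We have $\Ex\|\bv'-\hat\bv/\sqrt D\|^2\le2d$. Writing $\mathsf h$ for differential entropy, this gives
\begin{equation}
\Ex\,\mathsf h(\bv'\mid\by^T)-\mathsf h(\bz_0)\le\tfrac d2\log2 .
\label{eq:resid}
\end{equation}
Since $D\ge1$,
\[
\mathsf h(\bv'\mid\bu_{S_j^c})-\mathsf h(\bz_0)=\frac d2\log\Big(1+\frac{|S_j|}D\Big)\ge\frac d2\log\frac{1+|S_j|}D .
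\]
The binomial variable $|S_j|$ satisfies $\Ex(1+|S_j|)^{-1}\le1/(N\theta^j)$. Jensen's inequality and \eqref{eq:resid} therefore give
\[
\Ex I(\bv';\by^T\mid\bu_{S_j^c})\ge\frac d2\Big(\log\frac N{2D}-j\log\frac1\theta\Big)_+ .
\]
Comparing the sum over $j$ with an integral, we obtain
\begin{equation}
\sum_{j\ge0}\Ex I(\bv';\by^T\mid\bu_{S_j^c})\ge\frac{d\,\big(\log(N/(2D))\big)^2}{4\log(1/\theta)}.
\label{eq:nl-lower}
\end{equation}

\noindent\textbf{Step 2: A concave profile.}
Define $\Gamma_t(S)=I(\bu_S;\bv',\by^t\mid\bu_{S^c})$. For $k\notin S$, the chain rule and the independence of the updates give
\[
\Gamma_t(S\cup\{k\})-\Gamma_t(S)=I\big(\bu_k;\bv',\by^t,\bu_{(S\cup\{k\})^c}\big).
\]
This increment is nonnegative and nonincreasing in $S$. Let $\bar\Gamma_t(q)$ be the mean of $\Gamma_t(S)$ when $S$ contains each client independently with probability $q$, independently of the masks and seed. Its derivative in $q$ is the sum over $k$ of the mean increments. Hence $\bar\Gamma_t$ is nondecreasing and concave on $[0,1]$. By Lemma~\ref{lem:info} and \eqref{eq:resid},
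\[
0\le\bar\Gamma_t(q)\le\Ex I(\bu;\by^T)+\Ex I(\bu;\bv'\mid\by^T)\le I_*:=\tfrac n2C_0+\tfrac d2\log2 .
\]

\noindent\textbf{Step 3: One frame.}
For side information $X$ that is a function of $(\bu,\bz_0)$, put $i_t(X)=I(\bu;\by_t\mid\by^{t-1},X)$. Given $(\bu,\by^{t-1})$, the output $\by_t$ is independent of $\bz_0$. So for any two such variables,
\begin{equation}
i_t(X)-i_t(X,X')=I(X';\by_t\mid\by^{t-1},X)\ge0 .
\label{eq:side}
\end{equation}
Let $Z=S_{j+1}\cup(S_j\cap\cB_t)$. Then $S_{j+1}\subseteq Z\subseteq S_j$ and $Z\cap\cB_t=S_j\cap\cB_t$. By \eqref{eq:side},
\begin{align*}
i_t(\bv',\bu_{S_j^c})
&\ge i_t(\bv',\bu_{Z^c})
=i_t(\bu_{Z^c})-I(\bv';\by_t\mid\by^{t-1},\bu_{Z^c})\\
&\ge i_t(\bu_{S_{j+1}^c})-I(\bv';\by_t\mid\by^{t-1},\bu_{Z^c}).
\end{align*}
Given $(\by^{t-1},\bu_{Z^c})$, the output $\by_t$ depends only on $\bu_{Z\setminus\cB_t}$ and fresh noise. Data processing and the chain rule yield
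\[
I(\bv';\by_t\mid\by^{t-1},\bu_{Z^c})
\le I(\bu_{Z\setminus\cB_t};\bv',\by^{t-1}\mid\bu_{Z^c})
=\Gamma_{t-1}(Z)-\Gamma_{t-1}(S_j\cap\cB_t)=:\Delta_{t,j}.
\]
Now sum over $t$, and use the identity
\[
I(\bv';\by^T\mid\bu_{S_j^c})=I(\bu;\by^T\mid\bu_{S_j^c})-I(\bu;\by^T\mid\bv',\bu_{S_j^c}).
\]
This gives
\begin{equation}
I(\bv';\by^T\mid\bu_{S_j^c})\le I(\bu;\by^T\mid\bu_{S_j^c})-I(\bu;\by^T\mid\bu_{S_{j+1}^c})+\sum_t\Delta_{t,j}.
\label{eq:nl-step}
\end{equation}

\noindent\textbf{Step 4: Summing over scales.}
By causality, the set function $\Gamma_{t-1}$ depends only on the seed and the masks before frame $t$. It is therefore independent of $\cB_t$ and of the sets $S_j$. Put $a_j=\varepsilon^w\theta^j$. The set $S_j\cap\cB_t$ contains each client independently with probability $a_j$. The set $Z$ does so with probability
\[
a_j+(1-\varepsilon^w)\theta^{j+1}\le a_j+\frac{a_j}{2T}.
\]
By concavity,
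\[
\Ex\Delta_{t,j}\le\frac1T\big(\bar\Gamma_{t-1}(a_j)-\bar\Gamma_{t-1}(a_j/2)\big).
\]
The intervals $(a_j/2,a_j]$ are disjoint because $\theta\le1/2$. Hence $\sum_{t,j}\Ex\Delta_{t,j}\le I_*$. The other terms in \eqref{eq:nl-step} telescope over $j$, and their expected sum is at most $\Ex I(\bu;\by^T)\le nC_0/2$. Combining this with \eqref{eq:nl-lower}, we get
\[
\frac{d\,\big(\log(N/(2D))\big)^2}{4\log(2T/\varepsilon^w)}\le nC_0+\frac d2\log2,
\]
which implies \eqref{eq:nonlinear}.

For the last assertion, take $D=N^{1-\gamma}$ and recall that $C_0\le(3+b)\log N$. Lemma~\ref{lem:info} gives $\rho C_0\ge\gamma\log N$. Thus $\rho\ge\gamma/(3+b)$, and $\rho C_0+1\le2\rho C_0$ for large $N$. Inequality \eqref{eq:nonlinear} then shows that $\rho$ is at least a constant times $\log N/(w+\log T)$. Averaging the two lower bounds completes the proof. \qed

\end{document}
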